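# Completeness of Matrix Equations for Causal Identification from Pairwise Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix equations identify causal effects that do-calculus cannot, often by inverting a matrix of probabilities that is assumed to have full rank. Existing criteria of this kind are sufficient conditions, so their failure is inconclusive. We prove that matrix equations are complete for combining experiments that each have one treatment and one outcome. The causal diagram is arbitrary and may contain unmeasured confounders. Every effect of one variable on another is a product of *prime* effects, and any of these may be assumed to have full column or row rank. We decide identifiability in polynomial time. When the query is identifiable, it is a block of the pseudoinverse of one matrix assembled from the data. Otherwise, two positive finite models satisfy all the assumptions, agree on the data, and disagree on the query. For chains, we also give an exact criterion for every choice of domain sizes.

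## 1 Introduction

An experiment often reports the effect of one variable on one other variable. A body of such reports is useful beyond its individual findings when it determines the result of an experiment that has not been run. Formally, we are given a causal diagram $\mathcal G$ and distributions $P_a(b)$ for some pairs of variables, and we ask whether they determine a query $P_x(y)$. Two lines of work address such questions.

The first uses do-calculus and graphical factorization [14]. It is complete for a single observational distribution [3, 17], for experiments that record all variables [11, 5], and for ancestral margins [8]. Sound procedures exist for arbitrary margins [9, 20], but factorization and do-calculus are both incomplete there [10, 6].

The second solves matrix equations, typically under rank assumptions on proxies [7, 13]. Lee and Bareinboim [10] joined the two lines in their algorithm ID-ME. They also introduced the *intermediary criterion*, which recovers a product $\mathbf{FGH}$ as $(\mathbf{FG})\mathbf G^\dagger(\mathbf{GH})$, where $\dagger$ denotes the pseudoinverse. ID-ME and the later proximal algorithms [18, 16] are sound, but they come with no completeness theorem.

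To see what is at stake, consider the diagram

$$Z\to M_1\leftarrow X,\qquad M_1\to M_2,\qquad W\leftarrow M_2\to Y .$$

Write $\mathbf P_A(B)$ for the matrix with columns $P_a(B)$. Suppose that $\mathbf P_X(W)$, $\mathbf P_Z(W)$ and $\mathbf P_Z(Y)$ are available. If $\mathbf P_Z(M_1)$ has full row rank and $\mathbf P_{M_2}(W)$ has full column rank, then reasoning as in [13, 10] gives

$$\mathbf P_X(Y)=\mathbf P_Z(Y)\,\mathbf P_Z(W)^\dagger\,\mathbf P_X(W). \tag{1}$$

Now add a confounder $M_1\leftrightarrow M_2$. The derivation fails, but this does not rule out a longer derivation, a spectral method, or an argument from nonnegativity. We will show that the effect is then not identifiable by any method.

Our goal is to settle every instance of this kind. Our contributions are as follows.

1. We show that, in any causal diagram, identification from pairwise experiments is equivalent to a problem about products of unconstrained real matrices (Thm. 1).
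2. We solve that problem when the rank assumptions concern prime effects. This yields a sound and complete polynomial-time algorithm, and a pseudoinverse formula for every identifiable query (Thms. 2, 3 and 5).
3. For chains with known domain sizes, we characterize the effects that are identifiable for almost every model (Thm. 4).

We do not settle studies with many variables in arbitrary diagrams, and this excludes the conditional setting of [13]. We do treat such studies in chains and, under a condition on what they record, in diagrams without confounders or parallel paths (Cor. 1).

The algebraic part builds on classical ideas. The intermediary criterion is the shortest case of Isbell's zigzags [4]. Our folding operation is a one-sided version of that of Stallings [19], and related constructions appear in the theory of inverse monoids [12].

## 2 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram over $m\ge2$ variables $\mathbf V$. Let $\mathcal G^+$ be the DAG in which each bidirected edge is replaced by a hidden root with two children. A *model* is a structural causal model inducing $\mathcal G$ [14], with finite domains $\mathfrak X_V$ and positive observational and interventional distributions. Hidden variables are unrestricted.

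A *pair* $(A,B)$ consists of variables of $\mathbf V$ such that $A$ is a proper ancestor of $B$. An instance has a query pair $(X,Y)$ and three sets of pairs. The set $\mathbb D$ lists the available experiments, or *studies*. For pairs in $\mathbb I$, the matrix $\mathbf P_A(B)$ is assumed injective (full column rank). For pairs in $\mathbb S$, it is assumed surjective (full row rank). The assumptions may concern unavailable matrices.

**Definition 1** (Identifiability). *The query is identifiable if any two models that have the same domains, satisfy the assumptions, and agree on $\mathbf P_A(B)$ for all $(A,B)\in\mathbb D$ also agree on $\mathbf P_X(Y)$.*

A property is *generic* if it holds outside a proper algebraic subset of an affine parameter space. The generic rank of a polynomial matrix is at least its rank at any one point. Besides Menger's theorem, we use three known results.

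- **Rado [15].** Subspaces $L_1,\dots,L_d$ contain linearly independent vectors $v_x\in L_x$ if $\dim\sum_{x\in S}L_x\ge|S|$ for every $S\subseteq\{1,\dots,d\}$.
- **Hall [2].** Let $C$ be a coset of a finitely generated subgroup of a free group, and let $\sigma\notin C$. Some homomorphism $\varphi$ to a finite group has $\varphi(\sigma)\notin\varphi(C)$.
- **Interval decomposition [1].** A finite sequence of composable linear maps between finite-dimensional spaces is determined, up to changes of bases, by the dimensions and the ranks of all consecutive products.

## 3 Characterization of Matrix Equations among Causal Effects

In this section, we factorize pairwise effects and show that the factorization carries all the information relevant to identifiability. Let $\mathbf R(A,B)$ be the set of nodes of $\mathcal G^+$ with a directed path to $B$ that avoids $A$. It contains $B$ but not $A$.

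**Definition 2** (Prime Pair). *An interior variable $W$ of a directed path from $A$ to $B$ splits $(A,B)$ if $\mathbf R(W,B)$ is disjoint from $\mathbf R(A,W)\cup\{A\}$. A pair is prime if no variable splits it.*

**Lemma 1.** *If $W$ splits $(A,B)$, then $\mathbf P_A(B)=\mathbf P_W(B)\mathbf P_A(W)$.*

*Proof.* Under $do(a)$, $W$ is a function of $a$ and the exogenous inputs of $\mathbf R(A,W)$. Further, $B$ is the same function of $W$ and the exogenous inputs of $\mathbf R(W,B)$ as it is under an intervention on $W$. The two groups of inputs are independent. □

Let $\Gamma$ be the acyclic graph on $\mathbf V$ with one arrow for each prime pair. Repeated splitting turns each pair into a directed path in $\Gamma$. We fix one such path and call it the *word* of the pair. Each split produces two disjoint subsets of $\mathbf R(A,B)$, so the primes in a word have disjoint sets $\mathbf R$.

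A *matrix system* assigns a dimension $r_V\ge0$ to each variable and a real $r_B\times r_A$ matrix $\mathbf M_e$ to each arrow $e=(A,B)$. Its value on a pair is the product along the word. It is *admissible* if its values are injective on $\mathbb I$ and surjective on $\mathbb S$.

**Theorem 1** (Reduction to Matrix Systems). *The query is identifiable if and only if any two admissible matrix systems of the same dimensions that agree on $\mathbb D$ also agree on $(X,Y)$. This remains true if all one-variable margins $P(V)$ are available.*

Lemma 1 gives the "if" direction. The converse is not immediate, because prime effects share mechanisms and cannot be prescribed freely. For instance, if $A$ has no effect on either of two mediators that are independent given $A$, it has no effect through them. We will realize any given matrix system as a direct summand of the effects of a larger model.

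### 3.1 Two Routes through a Prime Pair

We first show that a prime pair can transmit two symbols, even if each intermediate variable holds only one.

**Lemma 2.** *Let $(A,B)$ be prime with $A$ not a parent of $B$, let $\mathbf R=\mathbf R(A,B)$, and let $q\ge1$. For $i,j\in\{1,\dots,q\}$, there are probability kernels $k_V^{ij}$ for $V\in\mathbf R\setminus\{B\}$, with outputs in $\{0,\dots,q\}$, and events $\mathcal E_{ij}$ on the parents of $B$ in $\mathcal G^+$, such that:*

*(a) no kernel reads the value of $A$;*

*(b) only the kernel of one child $V_1$ of $A$ depends on $i$, and only that of one child of $A$ depends on $j$;*

*(c) under $k^{ij}$, the event $\mathcal E_{i'j'}$ has positive probability if and only if $(i',j')=(i,j)$, and on this event all outputs are nonzero.*

*Proof.* The *family* of a node consists of the node and its parents. Form a graph on $\mathbf R\cup\{A\}$ by joining two nodes whenever they lie in the family of a common node of $\mathbf R$. The nodes $A$ and $B$ are connected and not adjacent.

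Suppose that a node $W$ separates them. Then $W$ lies on every directed path from $A$ to $B$, and $\mathbf R(W,B)$ lies on the side of $B$. The parents of $W$ are mutually adjacent, and one of them lies on the side of $A$. Hence $\mathbf R(A,W)\setminus\{W\}$ lies on that side too. Thus $W$ splits $(A,B)$, a contradiction.

By Menger's theorem, there are two internally disjoint paths from $A$ to $B$. For each of their edges, except the last on each path, choose a node of $\mathbf R$ whose family contains both ends. Call it the *checker* of the edge.

Under $k_V^{ij}$, node $V$ draws a value uniformly from $\{1,\dots,q\}$. It keeps this value if all its parents other than $A$ have values in $\{1,\dots,q\}$ and every edge it checks joins equal values. Otherwise it outputs $0$. In these checks, $A$ counts as $i$ on the first path and as $j$ on the second. The checkers of the two initial edges are children of $A$, which gives (a) and (b).

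Let $\mathcal E_{i'j'}$ say that all parents of $B$ have values in $\{1,\dots,q\}$, that the edges checked by $B$ join equal values, and that the last interior nodes of the two paths have values $i'$ and $j'$. A zero anywhere propagates to a parent of $B$. So on this event all checks have passed, which forces $(i',j')=(i,j)$. Conversely, with positive probability the interior nodes of the first path all draw $i$ and those of the second all draw $j$. □

### 3.2 Realization of a Matrix System

Fix dimensions $r_V$. Put $D_V=mq+r_V$, with $q$ so large that $q^2\ge\sum_{V\in\mathbf V}D_V$.

**Labels and Signs** Each $V\in\mathbf V$ consists of a label $\ell_V\in\{0,\dots,D_V-1\}$ and a sign $s_V\in\{\pm1\}$. A hidden root has only a label, with $mq$ values and law $p_V$. Let $z_V$ denote the labels of the parents of $V$ in $\mathcal G^+$. The mechanism of $V\in\mathbf V$ gives $(\ell_V,s_V)$ the probability

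$$\tfrac12\Big[p_V(\ell_V\mid z_V)+s_V\sum_{C}b_{CV}(\ell_V,z_V)\,s_C\Big], \tag{2}$$

where $C$ ranges over the parents of $V$ in $\mathbf V$. This is a model whenever the kernels $p$ are positive and $b$ is small.

The labels form a causal model of their own, whose effect matrices $\mathbf E_{AB}$ depend only on $p$. Given all labels, the mean of $s_V$ is the combination of the means of the $s_C$ with coefficients $b_{CV}/p_V$. Therefore

$$P_{A=(x,\sigma)}\big(B=(y,\tau)\big)=\tfrac12\big[\mathbf E_{AB}(y,x)+\sigma\tau\,\mathbf K_{AB}(y,x)\big],\qquad \mathbf K_{AB}(y,x)=\sum_{C,z}b_{CB}(y,z)\,\nu_{A,x}(C,z). \tag{3}$$

Here $\nu_{A,x}(C,z)$ is the mean of $s_C\,1[z_B=z]$ when $A$ is set to $(x,+1)$. Explicitly,

$$\nu_{A,x}(C,z)=\sum_{\ell}\ \sum_{\pi}\ \prod_{(V'\to V)\in\pi}b_{V'V}(\ell_V,z_V)\prod_{V\in\mathbf R(A,B)\setminus(\pi\cup\{B\})}p_V(\ell_V\mid z_V). \tag{4}$$

The first sum is over labelings of $\mathbf R(A,B)\setminus\{B\}$, with $\ell_A=x$, such that $z_B=z$. The second is over directed paths $\pi$ from $A$ to $C$, including the trivial path if $C=A$.

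By Eq. (3), a fixed change of basis at each variable turns every $\mathbf P_A(B)$ into $\mathbf E_{AB}\oplus\mathbf K_{AB}$. All these quantities are polynomials in $p$ and $b$. We extend them to all real $b$ and to signed kernels $p_V$ that sum to one.

**A Base Point of Low Rank** Consider coefficients of the form

$$b_{CV}(\ell,z)=\sum_{h=1}^q\alpha_V(\ell,h)\,\gamma_{CV}(h,z). \tag{5}$$

Every $\mathbf K_{AB}$ then has its image in the column space of $\alpha_B$, which has dimension at most $q$.

**Lemma 3.** *For generic $(p,\alpha,\gamma)$:*

*(a) for every pair, the rank of $\mathbf E_{AB}$ is the least $D_V$ along its word;*

*(b) for every $B$, the vectors $\nu_{A,x}$, over all primes $(A,B)$ and all labels $x$ of $A$, are linearly independent.*

*Proof.* (a) Let $(A,B)$ be prime. We can make the laws of $z_B$ under the interventions $\ell_A=x$ linearly independent. This is automatic if $A$ is a parent of $B$. Otherwise, encode $x$ injectively as $(i,j)$ and apply Lemma 2. A signed kernel $p_B$ can then make $\mathbf E_{AB}$ any matrix with unit column sums.

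The primes of one word involve disjoint sets of kernels, so each of them can be made the map $x\mapsto\min(x,D_B-1)$. Their product has the stated rank, and Lemma 1 shows that no larger rank is possible.

(b) Fix $B$, and add the variables $A$ in reverse topological order. Let $F$ be the span of the vectors already added, which are generically independent by induction. By Eq. (4), they do not involve the coefficients $\gamma_{AV}$ of edges leaving $A$.

If $A$ is a parent of $B$, the vectors in $F$ vanish on the coordinates with $C=A$. On those coordinates, $\nu_{A,x}$ has total mass one and is supported on $\ell_A=x$. Independence follows.

Otherwise, $\nu_{A,x}$ is a linear function of the entries $\gamma_{AV}(h,z)$ in which $z$ gives $A$ the label $x$. Different labels use disjoint sets of entries. Let $L_x$ be the range of this function. For generic values of the remaining parameters, put

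$$\rho(S)=\dim\Big(F+\sum_{x\in S}L_x\Big)-\dim F .$$

We claim that $\dim\sum_xL_x\ge q^2$. It suffices to check this at one parameter point. Let each $\alpha_V$ be the inclusion of the labels $1,\dots,q$. Let $p_V=k_V^{1j}$ when $\ell_A=j\in\{1,\dots,q\}$, which Lemma 2(b) permits. Choose a directed path from $V_1$ to a parent $C$ of $B$. On its edges $V'\to V$, let $b_{V'V}$ be $p_V$ restricted to the outputs $1,\dots,q$. Set the other coefficients on edges not leaving $A$ to zero.

For given $i,j$, take $b_{AV_1}$ at $\ell_A=j$ to be $k_{V_1}^{ij}$ restricted to nonzero outputs, and take the other $b_{AV}$ to be zero. The $C$-part of the resulting vector of $L_j$ gives each event $\mathcal E_{i'j'}$ the same mass as $k^{ij}$ does. By Lemma 2(c), these $q^2$ vectors are independent, which proves the claim.

The set of all labels therefore has $\rho\ge q^2-\dim F\ge D_A$. Permuting the labels of $A$ is an automorphism of the parameter space that permutes the $L_x$ and preserves $F$. So $\rho(S)$ depends only on $|S|$. Since $\rho$ is submodular and $\rho(\emptyset)=0$, it is concave in $|S|$, and hence $\rho(S)\ge|S|$ for every $S$.

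Rado's theorem now supplies values of the $\gamma_{AV}$ for which the $\nu_{A,x}$ are independent modulo $F$. The enlarged family is thus independent at one point, and so generically. □

*Proof of Theorem 1.* Let $\mathbf M,\mathbf M'$ be admissible systems of dimensions $r_V$ that agree on $\mathbb D$ and differ on $(X,Y)$. Fix a point as in Lemma 3 with $p$ positive. Let $b^0$ and $\mathbf K^0$ be its coefficients and matrices.

Keep $p$ fixed, drop restriction (5), and consider the map $b\mapsto(\mathbf K_e)_{e\text{ prime}}$. Its Jacobian is block triangular in topological order. By Eq. (3) and Lemma 3(b), each diagonal block is surjective at $b^0$. The image of the map therefore contains a neighborhood of $\mathbf K^0$.

At each variable $A$, the common kernel of the matrices $\mathbf K^0_{AB}$ has dimension at least $D_A-(m-1)q=q+r_A$. It contains an $r_A$-dimensional subspace that meets the column space of $\alpha_A$ only in zero. Choose a complement of this subspace that contains the column space. In bases adapted to these decompositions, $\mathbf K^0_e=\mathbf F_e\oplus\mathbf 0$, with $\mathbf F_e$ square of size $mq$.

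For small $\eta>0$, every $\mathbf F_e+\eta\mathbf I$ is invertible, and there are $b,b'$ with

$$\mathbf K_e(b)=(\mathbf F_e+\eta\mathbf I)\oplus\eta\mathbf M_e,\qquad \mathbf K_e(b')=(\mathbf F_e+\eta\mathbf I)\oplus\eta\mathbf M'_e .$$

Let $o(V)$ be the position of $V$ in a topological order. Multiply $b_{CV}$ and $b'_{CV}$ by $\varepsilon^{o(V)-o(C)}$. This multiplies $\mathbf K_{AB}$ by $\varepsilon^{o(B)-o(A)}$, and for small $\varepsilon>0$ Eq. (2) defines two models.

By Lemma 1, each effect in these models is a direct sum of three blocks. The first is the common matrix $\mathbf E_{AB}$. The second is a common invertible matrix. The third is the value of $\mathbf M$ or $\mathbf M'$, times a common nonzero scalar. So the models agree on $\mathbb D$ and differ on $(X,Y)$.

If $(A,B)\in\mathbb I$, admissibility makes $r_A$, and hence $D_A$, smallest along the word. By Lemma 3(a), all three blocks are injective. The argument for $\mathbb S$ is symmetric. Finally, without intervention each sign is uniform given the labels, so the models have the same one-variable margins. □

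## 4 Folding Criterion

We now solve the matrix problem. Throughout this section, $\mathbb I$ and $\mathbb S$ consist of prime pairs.

**Safe Steps** A *step* is an arrow of $\Gamma$ traversed in either direction. It is *safe* if it goes forward along an arrow of $\mathbb I$ or backward along an arrow of $\mathbb S$. Domain sizes cannot decrease along a safe step. So if a safe step lies on a closed walk of safe steps, its matrix is square and invertible.

We add each such arrow to both $\mathbb I$ and $\mathbb S$, which leaves the class of models unchanged. A safe step is then *two-way* if its reverse is safe, and *one-way* otherwise. No closed safe walk contains a one-way step.

**Graphs over $\Gamma$** In a *graph over $\Gamma$*, each vertex has a variable as its *type*. Each directed edge is labeled by the arrow of $\Gamma$ between the types of its ends. The product $\mathcal A\times\mathcal T$ of two such graphs has pairs of vertices of equal type as its vertices, and pairs of edges of equal label as its edges. Walks and connectivity ignore edge directions.

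A graph $\mathcal T$ is *saturated* if every vertex meets at most one edge with each label, and every safe step from its type can be taken from it.

The *study graph* $\mathcal A$ has one vertex for each variable. For each $(A,B)\in\mathbb D$, it has a path from $A$ to $B$ that spells the word of the study through fresh interior vertices. The *query path* $\mathcal Q$ spells the word of $(X,Y)$, from a vertex $\tilde x$ to a vertex $\tilde y$.

A *fold* merges two vertices $a,a'$ from which the same safe step leads to a common vertex. Let $\mathcal A^*$ be obtained from $\mathcal A$ by folding until no fold remains. The images of the variable vertices keep their names.

**Definition 3** (Folding Criterion). *The criterion holds if $(X,\tilde x)$ and $(Y,\tilde y)$ are connected in $\mathcal A^*\times\mathcal Q$.*

In the example of Sec. 1, the two studies ending at $W$ have their copies of $M_2$ merged. The two starting at $Z$ have their copies of $M_1$ merged. The criterion then holds by a walk of types $X,M_1,M_2,M_1,M_2,Y$. After adding $M_1\leftrightarrow M_2$, the pair $(Z,M_2)$ is prime and carries no assumption. The second fold disappears, and the criterion fails.

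### 4.1 Identification by a Pseudoinverse

A *study walk* is a sequence of variables $V_0,\dots,V_r$ in which consecutive variables form a study in one of the two orders. It defines linear equations in vectors $z_l\in\mathbb R^{\mathfrak X_{V_l}}$, one for each $l=1,\dots,r$:

$$z_l=\mathbf P_{V_{l-1}}(V_l)\,z_{l-1}\qquad\text{or}\qquad z_{l-1}=\mathbf P_{V_l}(V_{l-1})\,z_l, \tag{6}$$

according to the direction of the study. Together with $z_0=\xi$, they form a block system $\mathbf Bz=(\xi,0,\dots,0)$ whose coefficients are all available.

**Theorem 2** (Pseudoinverse Formula). *If the folding criterion holds, there is a study walk from $X$ to $Y$ such that, in every model satisfying the assumptions, $\mathbf P_X(Y)$ is the block $(\mathbf B^\dagger)_{r,0}$.*

*Proof.* Grow a tree $\mathcal T$ from $\mathcal Q$ in rounds, attaching a fresh vertex for every missing safe step. The union of all rounds is saturated and may be infinite.

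If a fold merges $a$ and $a'$, then $(a,t)$ and $(a',t)$ already have a common neighbor for every $t\in\mathcal T$ of their type. Folds therefore create no new connections in a product with $\mathcal T$. Hence $(X,\tilde x)$ and $(Y,\tilde y)$ are connected in $\mathcal A\times\mathcal T$.

In this product, vertices over the interior of a study have degree at most two. A shortest connecting path thus traverses whole studies. It gives a study walk $V_0,\dots,V_r$ and vertices $t_0=\tilde x,\dots,t_r=\tilde y$ of $\mathcal T$. Consecutive vertices are joined by a directed path spelling the corresponding study.

Fix a model and vectors $\xi\in\mathbb R^{\mathfrak X_X}$ and $\zeta\in\mathbb R^{\mathfrak X_Y}$. We choose vectors $u_t,w_t$ at the vertices of $\mathcal T$, with $u_{\tilde x}=\xi$ and $w_{\tilde y}=\zeta$, such that

$$u_{t'}=\mathbf P_e\,u_t\quad\text{and}\quad w_t=\mathbf P_e^\top w_{t'}\qquad\text{for every edge }t\xrightarrow{e}t'.$$

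On $\mathcal Q$, these equations define the vectors. Every other vertex is reached from $\mathcal Q$ by safe steps, and we extend one step at a time. On a forward step, $u_{t'}$ is determined and $w_{t'}$ exists because $\mathbf P_e$ is injective. On a backward step, $w_t$ is determined and $u_t$ exists because $\mathbf P_e$ is surjective.

The vectors $z_l=u_{t_l}$ solve the system. For any solution, Eq. (6) shows that $\langle w_{t_l},z_l\rangle$ does not depend on $l$. Hence $\langle\zeta,z_r\rangle=\langle\zeta,\mathbf P_X(Y)\xi\rangle$ for every $\zeta$, so $z_r=\mathbf P_X(Y)\xi$. Since the system is solvable, $\mathbf B^\dagger(\xi,0,\dots,0)$ is one of its solutions. □

### 4.2 Finite Counterexamples

The tree above would give an infinite-dimensional counterexample when the criterion fails. To obtain a finite one, we must close up its two-way branches without creating new connections.

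**Theorem 3.** *If the folding criterion fails, two admissible matrix systems of the same dimensions agree on $\mathbb D$ and differ on $(X,Y)$.*

*Proof.* **A finite group.** Consider the free group on the arrows in $\mathbb I\cap\mathbb S$. For vertices $a,a'$ of $\mathcal A^*$, let $C(a,a')$ be the set of elements spelled by two-way walks from $a$ to $a'$. It is empty or a coset of a finitely generated subgroup.

Because $\mathcal A^*$ has no fold, a two-way step from a vertex has at most one destination. Cancelling a step against its reverse therefore preserves the ends of a walk. So every reduced word in $C(a,a')$ is itself spelled by a walk from $a$ to $a'$.

Let $\Sigma$ consist of the empty word, the contiguous two-way subwords of the query word, and their inverses. Apply Hall's theorem finitely many times and take a product. This gives a homomorphism $\varphi$ to a finite group $H$ such that, for all $a,a'$ and $\sigma\in\Sigma$,

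$$\varphi(\sigma)\in\varphi(C(a,a'))\ \Longrightarrow\ \text{some walk from $a$ to $a'$ spells }\sigma . \tag{7}$$

**A finite saturated graph.** On $\mathbf V\times H$, put an edge $(A,h)\to(B,h\varphi(e))$ for each two-way arrow $e=(A,B)$ and each $h\in H$. Call a connected component of this graph a *block*.

Cut $\mathcal Q$ into maximal two-way segments, some of which may be single vertices. The types along a segment are distinct, so it embeds in a block. Glue a separate block along each segment, and keep the remaining edges of $\mathcal Q$.

Whenever a vertex lacks a one-way safe step, add that step, leading into a fresh block. A safe walk has fewer than $m$ one-way steps, so this process ends. The result is a finite saturated graph $\mathcal T$ whose blocks are arranged in a tree.

**No new connection.** Suppose that a shortest walk connects $(X,\tilde x)$ to $(Y,\tilde y)$ in $\mathcal A^*\times\mathcal T$.

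If it visits a fresh block, consider one stay in a visited block farthest from $\mathcal Q$. The walk enters and leaves by the same edge of $\mathcal T$. In between, it spells a word with trivial image under $\varphi$. By Eq. (7) for the empty word, its vertex in $\mathcal A^*$ is the same at both ends of the stay. The vertices just before and just after the stay lead to this vertex by the same safe step. They are equal, because no fold remains. The walk could thus be shortened.

So the walk stays in the blocks along $\mathcal Q$. Each stay joins two vertices of one segment, and has the same image under $\varphi$ as the part of $\mathcal Q$ between them. By Eq. (7), it can be replaced by a walk over that part. This gives a connection in $\mathcal A^*\times\mathcal Q$, a contradiction.

**The two systems.** Let the vertices of $\mathcal T$ of type $V$ index a basis at $V$. Let $\mathbf M_e$ be the $0$–$1$ matrix of the edges labeled $e$. Saturation makes this system admissible.

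Let $\mathbf G_V$ be diagonal, with entry $-1$ at $t$ if $(V,t)$ is connected to $(X,\tilde x)$, and $+1$ otherwise. Put $\mathbf M'_e=\mathbf G_B\mathbf M_e\mathbf G_A$ for $e=(A,B)$. This system is also admissible, and the inner signs cancel in every product.

The value of $\mathbf M$ on a pair has a nonzero entry $(t',t)$ exactly when a path from $t$ to $t'$ spells its word. For a study, such a path connects $(A,t)$ to $(B,t')$, so the two signs agree and the entry is unchanged. For the query, the entry $(\tilde y,\tilde x)$ changes from $1$ to $-1$. □

## 5 Cardinality-based Criterion for Chains

Definition 1 ranges over all domain sizes. When the sizes are known, almost every model satisfies further rank conditions on composite effects. We now determine exactly what these identify in a chain $V_1\to\dots\to V_m$ without confounders.

Let $n_i=|\mathfrak X_{V_i}|\ge2$, and write $\mathbf P_{uv}=\mathbf P_{V_u}(V_v)$. A model has *maximal rank* if $\operatorname{rank}\mathbf P_{uv}=\min_{u\le i\le v}n_i$ for all $u<v$. This property is generic.

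Any study $P_{\mathbf z}(\mathbf w)$ on a chain is equivalent to a set of pairwise effects and at most one margin $P(V_i)$. Indeed, it factorizes over the recorded variables, each given the nearest earlier variable that is recorded or intervened on. It therefore suffices to treat pairs and margins.

For $h\le n_v$, let $I_h(v)$ be the largest interval containing $v$ on which $n_i\ge h$. A study walk is *within* an interval if all its variables have indices there. For a query $\mathbf P_{st}$, put $\mu=\min_{s\le i\le t}n_i$ and $J=I_\mu(s)$.

**Theorem 4** (Chain Criterion). *Consider the following conditions.*

*(C1) A study walk within $J$ joins $s$ to $t$.*

*(C2) For each $\mu<h\le n_s$, a study walk within $I_h(s)$ joins $s$ to the treatment of a study whose outcome is in $J\setminus I_h(s)$.*

*(C3) For each $\mu<h\le n_t$, a study walk within $I_h(t)$ joins $t$ to the outcome of a study whose treatment is in $J\setminus I_h(t)$.*

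*Walks of length zero are allowed. If all three hold, $\mathbf P_{st}$ is computable from $\mathbb D$ by linear algebra in every model of maximal rank. Otherwise, every such model has arbitrarily close models of maximal rank with the same studies and one-variable margins but a different $\mathbf P_{st}$.*

*Proof.* The transition matrices map margins to margins and zero-sum vectors to zero-sum vectors. Apply the interval decomposition to the latter. We obtain bases $e_1,\dots,e_{n_v}$, with $e_1=P(V_v)$ and the others zero-sum, such that $\mathbf P_{uv}e_h=e_h$ if $v\in I_h(u)$, and $\mathbf P_{uv}e_h=0$ otherwise.

*Sufficiency.* The *relation* of a study walk is the space of pairs $(z_0,z_r)$ arising from solutions of Eq. (6). It is computable from the data. The equations decouple in the above bases, so the relation is a direct sum over coordinates. If the walk is within an interval on which $n_i\ge h$, its relation in coordinate $h$ is equality.

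Follow the walk in (C2) by its final study. Let $K_h$ be the set of $z_0$ related to $0$. This space is spanned by basis vectors. It contains $e_h$, and it contains none of $e_1,\dots,e_\mu$. Hence $K=\sum_hK_h$ is the kernel of $\mathbf P_{st}$.

Next, take the study in (C3) and continue along its walk to $t$. Let $L_h$ be the set of possible $z_r$. It is spanned by basis vectors, and contains $e_1,\dots,e_\mu$ but not $e_h$. Hence $L=\bigcap_hL_h$ is the image of $\mathbf P_{st}$. An empty sum is zero, and an empty intersection is the whole space.

The relation $R$ of the walk in (C1) is equality in coordinates $1,\dots,\mu$. The graph of $\mathbf P_{st}$ is therefore

$$\big(R+(K\times0)\big)\cap\big(\mathbb R^{n_s}\times L\big).$$

*Necessity.* Choose $a$, $b$ and $C$ according to a condition that fails.

| Failing condition | $(a,b)$ | $C$: the indices reachable by study walks |
|---|---|---|
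| (C1) | $(\mu,\mu)$ | from $s$ within $J$ |
| (C2) at $h$ | $(\mu,h)$ | from $s$ within $I_h(s)$ |
| (C3) at $h$ | $(h,\mu)$ | from $t$ within $I_h(t)$ |

Let $I_a,I_b$ be the intervals of levels $a,b$ that contain $C$. For $v\in C$, let $\mathbf N_v$ send $e_b$ to $e_a$ and the other basis vectors to zero. For $v\notin C$, let $\mathbf N_v=0$. Then $\mathbf P_{uv}\mathbf N_u=\mathbf N_v\mathbf P_{uv}$ holds exactly when

$$(u\in C\text{ and }v\in I_a)\iff(v\in C\text{ and }u\in I_b).$$

For a study $(u,v)$, the definition of $C$ and the failure of the condition make both sides equivalent to $u,v\in C$. For $(s,t)$, exactly one side holds.

Replace each transition matrix by $(\mathbf I+\varepsilon\mathbf N_{v+1})\mathbf P_{v,v+1}(\mathbf I+\varepsilon\mathbf N_v)^{-1}$. Since $a,b\ge2$, this preserves column sums and margins. For small $\varepsilon\ne0$, it also preserves positivity, ranks and all studies, while it changes $\mathbf P_{st}$. □

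For example, take the studies $\mathbf P_{12},\mathbf P_{23},\mathbf P_{14}$ and the query $\mathbf P_{24}$. With sizes $(2,3,2,2)$, the criterion holds and $\mathbf P_{24}=\mathbf P_{14}(\mathbf P_{23}\mathbf P_{12})^{-1}\mathbf P_{23}$. With sizes $(2,3,3,2)$, (C2) fails.

## 6 A Complete Causal Identification Algorithm

We return to arbitrary diagrams and combine Secs. 3 and 4.

---

**Algorithm 1** ID-FOLD

**Input**: a diagram $\mathcal G$; a query pair $(X,Y)$; studies $\mathbb D$; sets $\mathbb I,\mathbb S$ of prime pairs.

1. Split the query and the studies into words of primes.
2. Add to $\mathbb I$ and $\mathbb S$ every arrow whose safe step lies on a closed safe walk.
3. Build the study graph $\mathcal A$ and the query path $\mathcal Q$.
4. Fold $\mathcal A$ until no fold remains, obtaining $\mathcal A^*$.
5. Return IDENTIFIABLE if $(X,\tilde x)$ and $(Y,\tilde y)$ are connected in $\mathcal A^*\times\mathcal Q$, and FAIL otherwise.

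---

**Theorem 5.** *ID-FOLD is sound and complete, and runs in polynomial time. Every identifiable query is given by the formula of Theorem 2. Making the one-variable margins available does not change the answer.*

*Proof.* Theorem 2 gives soundness and the formula. On failure, Theorem 3 gives two matrix systems, and Theorem 1 turns them into models with equal margins.

Testing a split requires two reachability computations. The graph $\mathcal A$ has at most $m+m|\mathbb D|$ vertices, and each fold removes one. The last line is a connectivity test on a graph of polynomial size. □

The time bound concerns the decision. We do not claim a polynomial bound on the length of the study walk.

**Studies with Many Variables** Say that a study $P_{\mathbf z}(\mathbf w)$ *omits no common cause* if no variable outside $\mathbf Z\cup\mathbf W$ has directed paths to two members of $\mathbf W$ with interiors outside $\mathbf Z\cup\mathbf W$. Its *links* are the pairs $(A,W)\in(\mathbf Z\cup\mathbf W)\times\mathbf W$ joined by a directed path with such an interior.

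**Corollary 1.** *Suppose that $\mathcal G$ has no bidirected edges and at most one directed path between any two variables. Let the data be the one-variable margins and any studies that omit no common cause. Then ID-FOLD, applied to their links, is sound and complete.*

*Proof.* A study factorizes as $\prod_{W\in\mathbf W}P_{\mathbf a_W}(w)$, where $\mathbf A_W$ is the set of variables linked to $W$. Each factor is a conditional distribution of the study. The members of $\mathbf A_W$ have disjoint sets of ancestors. Averaging all but one of them over their margins therefore gives the effect of a link. This proves soundness.

The primes of $\mathcal G$ are its edges. On failure, take the two systems of Theorem 3, and add a one-dimensional identity summand to each. Realize them on the zero-sum vectors of domains of size $r_V+1$, extended by zero on constant vectors. For small $\varepsilon>0$, use the mechanisms

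$$P(v\mid\mathbf{pa}_V)=|\mathfrak X_V|^{-1}+\varepsilon\sum_{C\in\mathbf{PA}_V}\mathbf M_{CV}(v,c).$$

The margins are uniform, and the edge effects are $1\oplus\varepsilon\mathbf M_{CV}$, so the assumptions hold. By linearity, $P_{\mathbf a_W}(w)-|\mathfrak X_W|^{-1}$ is the sum of $P_a(w)-|\mathfrak X_W|^{-1}$ over $A\in\mathbf A_W$. The two models thus agree on every study and differ on the query. □

## 7 Conclusion

We proved that matrix equations are complete for pairwise experiments in arbitrary causal diagrams, under any full-rank assumptions on prime effects. A diagram matters only through the factorization of its effects into primes (Thm. 1 in Sec. 3). Folding the studies either produces a pseudoinverse formula or shows that none of any kind exists (Thms. 2 and 3 in Sec. 4, and Thm. 5 in Sec. 6). For chains, we also obtained the exact dependence on domain sizes (Thm. 4 in Sec. 5).

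Theorem 1 holds for rank assumptions on composite effects as well, but we have not solved the resulting matrix problem in general. That problem, and observational studies with unrecorded common causes, are the natural next cases.
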